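# On the order optimality of the semi-implicit Krasnoselskii-Mann process among methods with monotone residuals or nonnegative memory

Claude

*Autonomous unpublished manuscript*

**Abstract.** Each step of the semi-implicit Krasnoselskii-Mann process solves an equation $y_n=(1-\rho_n)x_n+\rho_nTy_n$. We consider all deterministic methods that solve these equations and see $T$ only at the points $x_n,y_n$. Put $S_n=\sum_{k<n}(1-\rho_k)^{-2}$, and let $d$ be the initial distance to the fixed points. In infinite-dimensional Hilbert space, a method whose residuals are nonincreasing for every nonexpansive $T$ with a fixed point has worst-case residual at least $d/\sqrt{10S_n}$. The process, suitably tuned, achieves $2d/\sqrt{S_n}$. If the residuals are nonincreasing along $x_0,y_0,x_1,\dots$, the method must coincide with the process, with variable parameters, on every firmly nonexpansive $T$ such that $I-T$ is injective. We also treat processes whose steps are nonnegative combinations of the vectors $Ty_k-y_k$, which include the schemes with nonnegative inertia. A single linear operator shows that the square-summability estimate for the residuals cannot be improved by any of them.

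**Keywords:** Hilbert space, nonexpansive mapping, Krasnoselskii-Mann process, inertia, lower bound

**MSC 2020 classification:** 47H09, 47J25, 65Y20

## 1 Introduction and main results

Throughout, $\mathcal H$ is a real Hilbert space and $\mathcal N$ is the set of nonexpansive mappings $T:\mathcal H\to\mathcal H$ that have a fixed point. Given $T\in\mathcal N$ and an initial point $x_0$, we write $A=I-T$ and $d=\operatorname{dist}(x_0,\operatorname{Fix}(T))$. We call $\|Ax\|$ the residual of $x$. Our subject is the process

$$x_{n+1}=(1-t_n)x_n+t_nT\big((1-\lambda_n)x_n+\lambda_nx_{n+1}\big),\tag{1.1}$$

where $t_n,\lambda_n\in[0,1]$ and $\rho_n:=\lambda_nt_n<1$. The value $\lambda_n=0$ gives the Krasnoselskii-Mann process, $\lambda_n=\frac12$ gives the implicit midpoint rule [1], and $\lambda_n=1$ gives the proximal point algorithm for $A$. May and Rabaoui obtained the following result.

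**Theorem 1** ([13, Theorem 5])**.** *Let $\lambda_n=\lambda$ and $t_n\in[0,1)$, and suppose that $\Gamma_n:=\sum_{k\le n}t_k(1-t_k)(1-\lambda t_k)^{-2}\to\infty$. Then $\{x_n\}$ converges weakly to a fixed point and $\{\|Ax_n\|\}$ is nonincreasing. Moreover, $\sqrt{\Gamma_n}\,\|Ax_{n+1}\|$ is at most $d$ and tends to $0$.*

For the simplest parameters, Gu and Yang found the best constant. Their theorem, applied to the resolvent $(I+T)/2$, reads as follows.

**Theorem 2** ([8])**.** *If $\lambda_n=0$ and $t_n=\frac12$, then $\|Ax_N\|\le2c_Nd$ for $N\geq1$, where $c_N=\sqrt{N^N/(N+1)^{N+1}}$.*

There are explicit methods with residual $O(1/n)$, see [3, 9, 10], and this order is optimal [16]. These methods give up two features of (1.1). Their residuals can increase, and their steps give negative weights to some of the vectors $Tx_k-x_k$. We prove that each of the two features alone rules out acceleration, whatever the degree of implicitness.

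The earlier lower bounds of order $n^{-1/2}$ that we know concern much smaller classes: a fixed recursion [6, 8], the Krasnoselskii-Mann process with arbitrary parameters in normed spaces [5], or linear methods with finite memory and constant coefficients [7]. For related problems, the failure of gradient descent-ascent with nonnegative steps is shown in [17], and a lower bound for predetermined heavy-ball schedules in convex minimization is given in [11]. Here the memory is unlimited and the coefficients may be adaptive.

To describe the competitors of (1.1), observe that the point $y_n$ at which it evaluates $T$ is the unique solution of

$$y_n=(1-\rho_n)x_n+\rho_nTy_n.\tag{1.2}$$

The process then takes $x_{n+1}$ on the segment $[y_n,Ty_n]$. Every point of this segment arises in this way, with $t_n\in[\rho_n,1]$ and $\lambda_nt_n=\rho_n$.

**Notation 1.** For a sequence $\{\rho_n\}$ in $[0,1)$, put $h_n=1/(1-\rho_n)$ and $S_n=\sum_{k=0}^{n-1}h_k^2$.

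Equation (1.2) says that $x_n-y_n=(h_n-1)Ay_n$. Since $A$ is monotone, it follows that $\langle Ax_n-Ay_n,Ay_n\rangle\ge0$, that is,

$$\|Ay_n\|^2+\|Ax_n-Ay_n\|^2\le\|Ax_n\|^2.\tag{1.3}$$

**Definition 1.** Fix $\{\rho_n\}$ in $[0,1)$. A *method* is a sequence of arbitrary functions $\Phi_n$, which generates points by (1.2) and

$$x_{n+1}=\Phi_n\big((x_k,Tx_k,y_k,Ty_k)_{k\le n}\big).$$

It is *monotone* if $\|Ax_{n+1}\|\le\|Ax_n\|$ for all $T\in\mathcal N$, $x_0$ and $n$. It is *fully monotone* if $\|Ax_{n+1}\|\le\|Ay_n\|$ for all $T\in\mathcal N$, $x_0$ and $n$.

By (1.3), fully monotone methods are monotone. The two notions agree for *explicit* methods, where $\rho_n=0$ for all $n$. Note that a method has no access to $T$ outside the visited points $x_k,y_k$.

Our benchmark is a routine sharpening of the estimate in [13]. For $\lambda_n=1$ it goes back to Brézis and Lions [4].

**Proposition 1.** *The process (1.1) is fully monotone and*

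$$\sum_{n\ge0}t_n(1-t_n+\rho_n)\,h_n^2\,\|Ax_{n+1}\|^2\le d^2.\tag{1.4}$$

*For a given $\{\rho_n\}$, the choice $t_n=(1+\rho_n)/2$ yields $\sum h_n^2\|Ax_{n+1}\|^2\le4d^2$ and $\|Ax_N\|\le2d/\sqrt{S_N}$.*

Recall that $T$ is firmly nonexpansive if

$$\|Tu-Tu'\|^2+\|Au-Au'\|^2\le\|u-u'\|^2\qquad(u,u'\in\mathcal H),\tag{1.5}$$

or equivalently $\|Au-Au'\|^2\le\langle Au-Au',u-u'\rangle$. Here is the first main result.

**Theorem 3.** *Fix $\{\rho_n\}$ in $[0,1)$ and $N\ge1$.*

(a) *Let $T\in\mathcal N$ be firmly nonexpansive with $I-T$ injective. Assume that $\dim\mathcal H=\infty$, or that $x_0$ lies in a proper closed subspace invariant under $T$. Then the iterates of every fully monotone method satisfy (1.1) for some $t_n,\lambda_n\in[0,1]$ with $\lambda_nt_n=\rho_n$.*

(b) *If $\dim\mathcal H\ge3$, there are a linear $T\in\mathcal N$ and a point $x_0$ with $d=1$ on which every fully monotone method has*

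$$\|Ax_N\|\ge\frac1{\sqrt{e(1+S_N)}}.$$

*In the explicit case, the right-hand side can be replaced by $c_N$.*

(c) *If $\dim\mathcal H=\infty$, there are a linear $T\in\mathcal N$ and a point $x_0$ with $d=1$ on which every monotone method has*

$$\|Ax_N\|\ge\frac1{\sqrt{10\,S_N}}.$$

**Remark 1.** By (b) and Theorem 2, an explicit monotone method cannot improve the worst case of $x_{n+1}=(x_n+Tx_n)/2$ by more than a factor $2$. This holds at every $N$, and already in $\mathbb R^3$. By (c) and (1.4), the process (1.1) has the optimal order among monotone methods in infinite dimension whenever $\lambda_n=\lambda>0$ and $\liminf t_n>0$.

The second main result assumes no monotonicity.

**Definition 2.** A sequence $\{x_n\}$ has *nonnegative memory*, relative to $T$ and $\{\rho_n\}$, if

$$x_{n+1}=x_n+\sum_{k=0}^n\mu_{nk}(Ty_k-y_k),\qquad\mu_{nk}\ge0,\tag{1.6}$$

where the $y_k$ are given by (1.2).

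The coefficients may be arbitrarily large, and they may be chosen with full knowledge of $T$ and $x_0$. The process (1.1) is the case $\mu_{nn}=t_nh_n$ and $\mu_{nk}=0$ for $k<n$.

Regard $\mathcal H_*=L^2(\mathbb R;\mathbb C)$ as a real Hilbert space and define

$$(T_*x)(\omega)=\frac{x(\omega)}{1-i\omega}.$$

This operator satisfies (1.5) with equality, and $I-T_*$ is injective.

**Theorem 4.** *Let $\varphi:(0,\infty)\to[0,\infty)$ be nonincreasing and square integrable. There is $x_0\in\mathcal H_*$ with $\|x_0\|=1250\,\|\varphi\|_{L^2}$ that has the following property. For every $\{\rho_n\}$ in $[0,1)$, every sequence starting at $x_0$ with nonnegative memory relative to $T_*$ satisfies*

$$\|x_n-T_*x_n\|\ge\varphi(S_n)\qquad\text{for all }n\ge1.$$

**Remark 2.** Taking for $\varphi$ the indicator function of $(0,S_N]$ gives the bound $d/(1250\sqrt{S_N})$. The little-$o$ estimate that follows from Proposition 1 is also optimal. Fix $\{\rho_n\}$ and positive numbers $\delta_n\to0$, choose $n_j\uparrow\infty$ with $\delta_{n_j}\le2^{-j}$, and take $\varphi^2=\sum_{j\ge1}2^{-j}S_{n_j}^{-1}\mathbf 1_{(0,S_{n_j}]}$. Then $\limsup\sqrt{S_n}\,\|Ax_n\|/\delta_n=\infty$ for every sequence (1.6) starting at the corresponding $x_0$.

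Sections 2 and 3 contain the proofs. Section 4 applies the results to inertial schemes and to post-processing, and examines the role of the hypotheses.

## 2 Proof of the first main result

*Proof of Proposition 1.* Since $x_{n+1}\in[y_n,Ty_n]$,

$$\|Ax_{n+1}\|\le\|x_{n+1}-Ty_n\|+\|y_n-x_{n+1}\|=\|Ay_n\|.$$

Let $q\in\operatorname{Fix}(T)$ and $v=Ay_n$. We have $2\langle v,y_n-q\rangle\ge\|v\|^2$, $x_n=y_n+(h_n-1)v$ and $x_{n+1}=x_n-t_nh_nv$. Therefore

$$\|x_n-q\|^2-\|x_{n+1}-q\|^2\ge t_nh_n(2h_n-1-t_nh_n)\|v\|^2=t_n(1-t_n+\rho_n)h_n^2\|v\|^2.$$

Summation gives (1.4). For $t_n=(1+\rho_n)/2$ we have $t_n(1-t_n+\rho_n)\ge\frac14$, and the last assertions follow because the residuals are nonincreasing. ∎

Two facts will be used repeatedly.

**(F1)** A nonexpansive mapping from a finite subset of $\mathcal H$ into $\mathcal H$ extends to an element of $\mathcal N$. Indeed, it has a nonexpansive extension to $\mathcal H$ by the Kirszbraun-Valentine theorem [18]. After composition with the projection onto the convex hull of the prescribed values, this extension has a fixed point by Brouwer's theorem.

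**(F2)** If $T'\in\mathcal N$ agrees with $T$ at $x_0,y_0,\dots,x_n,y_n$, then a method generates the same points for $T'$ as for $T$, up to and including $x_{n+1}$. This follows by induction, since (1.2) has a unique solution.

We first compute the largest residual that is compatible with finitely many values of $T$. The use of a minimax theorem follows Minty's approach to Kirszbraun's theorem [14]. Hiding a modification in an unexplored direction is the resisting oracle idea of [15].

For vectors $u_1,\dots,u_m$ and a probability vector $\kappa$, write

$$\bar u=\sum_j\kappa_ju_j,\qquad\operatorname{Var}(u)=\sum_j\kappa_j\|u_j-\bar u\|^2=\frac12\sum_{j,k}\kappa_j\kappa_k\|u_j-u_k\|^2.$$

**Lemma 1.** *Let $T\in\mathcal N$, let $x,u_1,\dots,u_m\in\mathcal H$, and put $w_j=Tu_j$ and*

$$F_\kappa(x)=\|x-\bar w\|+\sqrt{\|x-\bar u\|^2+\operatorname{Var}(u)-\operatorname{Var}(w)}.$$

*Every $T'\in\mathcal N$ with $T'u_j=w_j$ for all $j$ satisfies $\|x-T'x\|\le\min_\kappa F_\kappa(x)$. If the $w_j$ do not span $\mathcal H$, then equality holds for some such $T'$.*

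*Proof.* Nonexpansiveness gives $\operatorname{Var}(w)\le\operatorname{Var}(u)$, so $F_\kappa(x)$ is well defined and continuous in $\kappa$. Averaging the inequalities $\|T'x-w_j\|^2\le\|x-u_j\|^2$ gives

$$\|T'x-\bar w\|^2+\operatorname{Var}(w)\le\|x-\bar u\|^2+\operatorname{Var}(u),$$

which proves the first assertion.

For the second, let $R$ and $R'$ be the minimum and the maximum of $F_\kappa(x)$ over $\kappa$. Define the affine functions

$$\ell_j(v)=\|x-u_j\|^2-\|x-w_j\|^2+2\langle v,w_j-x\rangle.$$

Then $\|x+v-w_j\|\le\|x-u_j\|$ if and only if $\|v\|^2\le\ell_j(v)$. Let $V\ne\{0\}$ be a finite-dimensional subspace containing all the $w_j-x$, and consider the compact convex set

$$K=\{(v,s)\in V\times\mathbb R:\ \max(\|v\|^2,R^2)\le s\le R'^2\}.$$

For each $\kappa$, the set $\{v\in V:\|v\|^2\le\sum\kappa_j\ell_j(v)\}$ is a ball. Its centre is $\bar w-x$ and its radius is the square root in $F_\kappa(x)$. It therefore contains a vector $v$ of norm $F_\kappa(x)$. With $s=\|v\|^2$ we obtain a point of $K$ at which $\sum\kappa_j\ell_j(v)-s\ge0$.

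This expression is affine in $\kappa$ and affine in $(v,s)$. By the minimax theorem, there is one point $(v,s)\in K$ with $\ell_j(v)\ge s$ for all $j$.

Take a unit vector $\mathbf e$ orthogonal to all the $w_j$, with its sign chosen so that $\langle\mathbf e,x\rangle\le0$. Choose $c\ge0$ with $\|v+c\mathbf e\|^2=s$. Then

$$\ell_j(v+c\mathbf e)\ge\ell_j(v)\ge\|v+c\mathbf e\|^2\qquad\text{for all }j.$$

By (F1), some $T'\in\mathcal N$ sends each $u_j$ to $w_j$ and $x$ to $x+v+c\mathbf e$. It satisfies $\|x-T'x\|=\sqrt s\ge R$. ∎

*Proof of Theorem 3(a).* We show by induction that $x_{n+1}\in[y_n,Ty_n]$. Suppose that $x_{k+1}=y_k-s_kAy_k$ with $s_k\in[0,1]$ for all $k<n$. Put $\Delta=Ay_k-Ax_{k+1}$. Firm nonexpansiveness gives $\|\Delta\|^2\le s_k\langle\Delta,Ay_k\rangle$, hence $\|\Delta\|^2\le\langle\Delta,Ay_k\rangle$, and so

$$\|Ax_{k+1}\|^2+\|Ay_k-Ax_{k+1}\|^2\le\|Ay_k\|^2.$$

Combine this with (1.3) and the injectivity of $A$. Along the list $x_0,y_0,\dots,x_n,y_n$, the residual strictly decreases whenever the point changes. Thus every point $u\ne y_n$ of the list has $\|Au\|>\|Ay_n\|$.

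Let $u_1,\dots,u_m$ be the distinct points of the list, and put $w_j=Tu_j$ and $v_j=u_j-w_j$. The $w_j$ do not span $\mathcal H$. This is clear in infinite dimension. In the other case, all the points lie in the invariant subspace, by the induction hypothesis and the contraction principle applied to (1.2).

By Lemma 1, (F2) and full monotonicity, the point $x=x_{n+1}$ satisfies $F_\kappa(x)\le\|Ay_n\|$ for some $\kappa$. By (1.5), $\operatorname{Var}(u)-\operatorname{Var}(w)\ge\operatorname{Var}(v)$. The triangle inequality in $\mathcal H\times\mathbb R$ then gives

$$F_\kappa(x)\ge\|x-\bar w\|+\sqrt{\|\bar u-x\|^2+\operatorname{Var}(v)}\ge\sqrt{\|\bar v\|^2+\operatorname{Var}(v)}=\Big(\sum_j\kappa_j\|v_j\|^2\Big)^{1/2}.$$

Hence $\kappa$ is concentrated on $y_n$. The inequality $F_\kappa(x)\le\|Ay_n\|$ becomes

$$\|x-Ty_n\|+\|x-y_n\|\le\|y_n-Ty_n\|,$$

which means that $x\in[y_n,Ty_n]$. ∎

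*Proof of Theorem 3(b).* We use the planar example of [8]. Write $\mathcal H=\mathbb C\oplus\mathcal H'$ with $\mathcal H'\ne\{0\}$. For $\omega>0$, let

$$T(\xi,\xi')=\Big(\frac{\xi}{1-i\omega},\,0\Big),\qquad x_0=(1,0).$$

Then $d=1$, and (a) applies with the invariant subspace $\mathbb C$. In this plane, (1.2) gives

$$Ty_n=\frac{x_n}{1-ih_n\omega},\qquad y_n=(1-i\omega)Ty_n.\tag{2.1}$$

By (a), $x_{n+1}=(1-is\omega)Ty_n$ for some $s\in[0,1]$. Thus $\|x_{n+1}\|\ge\|Ty_n\|$, and

$$\|Ax_N\|^2\ge\frac{\omega^2}{1+\omega^2}\prod_{k<N}\frac1{1+h_k^2\omega^2}\ge\omega^2e^{-\omega^2(1+S_N)}.$$

Take $\omega^2=1/(1+S_N)$. In the explicit case take $\omega^2=1/N$ instead, for which the middle term equals $c_N^2$. ∎

*Proof of Theorem 3(c).* Identify $\mathcal H$ with the real space underlying a complex Hilbert space. Put $\varepsilon=1/(5S_N)\le\frac15$, and choose $a\in\mathbb C$ with $|a|^2=\varepsilon$ and $\operatorname{Re}a=3\varepsilon/2$. Let $T$ be multiplication by $z=1-a$, so that $|z|^2=1-2\varepsilon$. Let $\|x_0\|=1$. Since $\|Au\|^2=\varepsilon\|u\|^2$, the norms $\|x_n\|$ are nonincreasing.

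Fix $n$, and let $m$ be the smallest of the norms of $x_0,y_0,\dots,x_n,y_n$. We claim that $x=x_{n+1}$ satisfies

$$\|x\|^2\ge|z|^2\big(2m^2-\|x_n\|^2\big).\tag{2.2}$$

This is clear if $\|x\|\ge|z|m$, because $m\le\|x_n\|$. Otherwise, put

$$p=\frac{x}{\bar z}+c\,\mathbf e,\qquad c^2=2\varepsilon\Big(m^2-\frac{\|x\|^2}{|z|^2}\Big).$$

Here $\mathbf e$ is a unit vector orthogonal to $x$, to $x/\bar z$ and to $zu$ for every visited point $u$. Since $\langle x/\bar z,zu\rangle=\langle x,u\rangle$, each such $u$ satisfies

$$\|x-u\|^2-\|p-zu\|^2=2\varepsilon\big(\|u\|^2-m^2\big)\ge0.$$

By (F1), some $T'\in\mathcal N$ agrees with $T$ at the visited points and sends $x$ to $p$. By (F2) and monotonicity of the method on $T'$,

$$\varepsilon\|x_n\|^2\ge\|x-p\|^2=\varepsilon\Big(2m^2-\frac{\|x\|^2}{|z|^2}\Big).$$

This proves (2.2).

Next, $x_k=(1+(h_k-1)a)y_k$, so

$$\|x_k\|^2=\big(1+(h_k-1)(h_k+2)\varepsilon\big)\|y_k\|^2.$$

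In particular $m=\|y_k\|$ for some $k\le n$. For this $k$, we use $\|x_n\|\le\|x_k\|\le1$ in (2.2) and obtain

$$\|x_{n+1}\|^2\ge2m^2-\|x_k\|^2-2\varepsilon\ge\|x_k\|^2-2(h_k^2+h_k-1)\varepsilon\ge\|x_k\|^2-\tfrac52h_k^2\varepsilon.$$

The last step is the inequality $(h_k-2)^2\ge0$. By induction, $\|x_n\|^2\ge1-\frac52\varepsilon S_n$ for all $n$. Hence $\|Ax_N\|^2\ge\varepsilon/2=1/(10S_N)$. ∎

## 3 Proof of the second main result

For $T_*$, the recursion (1.6) becomes a recursion on rational functions. Let $\nu_{jk}\ge0$, and let $\varepsilon_0,\dots,\varepsilon_{n-1}>0$ satisfy $\eta:=\sum\varepsilon_k^2\le120^{-2}$. Define

$$p_0=1,\qquad p_{j+1}(z)=p_j(z)+\sum_{k\le j}\nu_{jk}\frac{z}{1-\varepsilon_kz}\,p_k(z)\quad(j<n).\tag{3.1}$$

We must show that $p_n$ is not small on the imaginary axis. Positivity of the coefficients gives an upper bound for $p_n$ on a contour to the right of $1$, in terms of $p_n(1)$. Cauchy's formula at $1$ then forces a contribution from the imaginary axis.

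Let $\Gamma$ be the boundary of

$$\Sigma=\{\alpha+i\beta:\ \alpha\ge6,\ |\beta|\le3\alpha/4\}.$$

It consists of a vertical segment of length $9$ and two rays. For $z=\alpha+i\beta\in\Gamma$,

$$|z-1|\le|z|\le\tfrac54\alpha,\qquad|1-\varepsilon_kz|\ge\tfrac12.\tag{3.2}$$

On the segment, the last inequality follows from $\varepsilon_k\le1/120$. On the rays, it holds because the lines $\beta=\pm3\alpha/4$ are at distance $3/5$ from $1$.

**Lemma 2.** *For $z=\alpha+i\beta\in\Gamma$, we have $|p_n(z)|\le p_n(1)^\alpha\exp(96\eta\alpha^2)$.*

*Proof.* Put $X_j=p_j(1)$, so that $1=X_0\le\dots\le X_n$. If $X_{j+1}=X_j$, then all $\nu_{jk}$ vanish and $p_{j+1}=p_j$. We can therefore define a continuous function $Y:[1,X_n]\to\mathbb C$, affine between consecutive $X_j$, by $Y(X_j)=p_j(z)$. Primes will denote left derivatives.

Let $X\in(X_j,X_{j+1}]$. For $k\le j$ put

$$D_k=\log\frac X{X_k}>0,\qquad g_k=\frac{1-\varepsilon_k}{1-\varepsilon_kz},\qquad\kappa_k=\frac{\nu_{jk}X_k}{(1-\varepsilon_k)(X_{j+1}-X_j)}.$$

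By (3.1) at the point $1$, the $\kappa_k$ sum to $1$. By (3.1) at $z$ and by (3.2),

$$XY'(X)=\sum_{k\le j}\kappa_k\,zg_k\,e^{D_k}Y(X_k),\qquad|g_k-1|\le\tfrac52\alpha\varepsilon_k.\tag{3.3}$$

We compare $|Y|$ with the function

$$E(X)=\exp\Big(\alpha\int_1^X\frac{1+b(s)}s\,ds\Big),\qquad b(s)=4\alpha\sum_{k<n}\varepsilon_k\mathbf 1_{\{0<\log(s/X_k)\le24\varepsilon_k\}}.$$

The step function $b$ is left continuous, so $XE'=\alpha(1+b)E$. Also $E(X_n)\le X_n^\alpha\exp(96\eta\alpha^2)$. It thus suffices to prove that $M:=\max|Y|/E$ is at most $1$.

Put $U_k=E(X_k)/E(X)\le e^{-\alpha D_k}$. Since $\alpha\ge6$,

$$(1+4\alpha\varepsilon_k)\,e^{D_k}U_k^{1/3}\le(1+4\alpha\varepsilon_k)\,e^{-\alpha D_k/6}<1+b(X).\tag{3.4}$$

Indeed, if $D_k\le24\varepsilon_k$, then $4\alpha\varepsilon_k\le b(X)$. If $D_k>24\varepsilon_k$, then $1+4\alpha\varepsilon_k<e^{\alpha D_k/6}$.

Inserting $|Y(X_k)|\le MU_kE(X)$ in (3.3), and using (3.2), (3.4) and $U_k\le U_k^{1/3}$, we get

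$$|Y'|\le\tfrac54ME'\qquad\text{on }(1,X_n].\tag{3.5}$$

Suppose that $M>1$. The maximum is then attained at some $X>1$, say $X\in(X_j,X_{j+1}]$. For $k\le j$, put $\xi_k=Y(X_k)/Y(X)$. Maximality and the integral of (3.5) over $[X_k,X]$ give

$$|\xi_k|\le U_k,\qquad|1-\xi_k|\le\tfrac54(1-U_k).$$

As $\operatorname{Re}(1-\xi_k)\ge1-U_k$, it follows that $|\operatorname{Im}\xi_k|\le\frac34(1-U_k)$. Consequently,

$$\operatorname{Re}(z\xi_k)\le\alpha\min\Big\{\frac{5U_k}4,\ \frac{9+7U_k}{16}\Big\}\le\alpha U_k^{1/3}.$$

For the last inequality, note that the minimum is affine on $[0,\frac9{13}]$ and on $[\frac9{13},1]$, while the cube root is concave. It is therefore enough to check the points $0$, $1$ and $\frac9{13}$. At the third point the inequality reads $(\frac{45}{52})^3\le\frac9{13}$, which is true.

With the bound on $|g_k-1|$, we deduce that $\operatorname{Re}(zg_k\xi_k)\le\alpha(1+4\alpha\varepsilon_k)U_k^{1/3}$. Hence, by (3.3) and (3.4),

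$$X(\log|Y|)'(X)=\sum_{k\le j}\kappa_ke^{D_k}\operatorname{Re}(zg_k\xi_k)<\alpha(1+b(X))=X(\log E)'(X).$$

Thus $|Y|/E$ has a negative left derivative at a maximum point, which is impossible. ∎

The next proof uses Carleman's device of inserting a damping factor in Cauchy's formula.

**Lemma 3.** *We have*

$$\int_{\mathbb R}|p_n(iy)|^2\frac{y^2}{\pi(1+y^2)^2}\,dy\ge\frac1{36}.$$

*Proof.* Let $\Omega=\{\operatorname{Re}z>0\}\setminus\Sigma$, and put

$$G(z)=p_n(z)\,p_n(1)^{-z}\,e^{(z^3-1)/600},\qquad f(z)=\frac{4z}{(1+z)^2}\,G(z).$$

The poles of $p_n$ are among the points $1/\varepsilon_k\ge120$, which are interior to $\Sigma$. So $f$ is holomorphic near $\overline\Omega$, and $f(1)=1$.

If $z=\alpha+i\beta\in\overline\Omega$ and $|z|\ge15/2$, then $|\beta|\ge3\alpha/4$. Hence

$$\operatorname{Re}z^3=\alpha^3-3\alpha\beta^2\le-\tfrac{11}{16}\alpha^3.$$

Since $p_n$ is bounded at infinity and $p_n(1)\ge1$, we have $f(z)=O(1/|z|)$ at infinity in $\overline\Omega$. Cauchy's formula therefore gives

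$$1\le\frac1{2\pi}\int_{\Gamma\cup i\mathbb R}\frac{|f(z)|}{|z-1|}\,|dz|.\tag{3.6}$$

On $\Gamma$, Lemma 2 yields $|G(z)|\le\exp(\alpha^2/150+\operatorname{Re}z^3/600)$. The exponent is at most $0.24+0.36<\log2$ on the segment, and it is negative on the rays. So $|G|\le2$ on $\Gamma$. We also have, on $\Gamma$,

$$|1+z|^2|z-1|=|z+1|\,|z^2-1|\ge\big(|z|+\tfrac45\big)\big(|z|^2-1\big)\ge|z|^3.$$

The contribution of $\Gamma$ to (3.6) is thus at most

$$\frac4\pi\int_\Gamma\frac{|dz|}{|z|^2}\le\frac4\pi\Big(\frac9{36}+\frac4{15}\Big)=\frac{31}{15\pi}<\frac23.$$

On the imaginary axis, $|G|\le|p_n|$. It follows that

$$\frac13\le2\int_{\mathbb R}|p_n(iy)|\frac{|y|}{\sqrt{1+y^2}}\,\frac{dy}{\pi(1+y^2)}.$$

The Cauchy-Schwarz inequality for the probability measure $dy/(\pi(1+y^2))$ completes the proof. ∎

*Proof of Theorem 4.* For $a>0$, let $k_a(\omega)=a/(\pi(a^2+\omega^2))$, which is a probability density. Define

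$$x_0(\omega)=1250\Big(\int_0^\infty\varphi(s)^2\,k_{a(s)}(\omega)\,ds\Big)^{1/2},\qquad a(s)=\frac1{120\sqrt{2s}}.$$

By Tonelli's theorem, $\|x_0\|=1250\|\varphi\|_{L^2}$.

Consider a sequence (1.6) starting at $x_0$. As in (2.1),

$$(T_*y_k-y_k)(\omega)=\frac{i\omega}{1-ih_k\omega}\,x_k(\omega).$$

Hence $x_j(\omega)=P_j(i\omega)x_0(\omega)$, where

$$P_0=1,\qquad P_{j+1}(\zeta)=P_j(\zeta)+\sum_{k\le j}\mu_{jk}\frac{\zeta}{1-h_k\zeta}P_k(\zeta).$$

Fix $n\ge1$ and $0<a\le1/(120\sqrt{S_n})$. The functions $p_j(z)=P_j(az)$ satisfy (3.1) with $\varepsilon_k=ah_k$ and $\nu_{jk}=a\mu_{jk}$. Substituting $\omega=ay$, and using $a\le1$ and Lemma 3, we obtain

$$\int_{\mathbb R}|P_n(i\omega)|^2\frac{\omega^2}{1+\omega^2}\,k_a(\omega)\,d\omega\ge\frac{a^2}{36}.$$

This applies to $a=a(s)$ for every $s\ge S_n/2$. Therefore

$$\|x_n-T_*x_n\|^2\ge1250^2\int_{S_n/2}^{S_n}\varphi(s)^2\frac{a(s)^2}{36}\,ds\ge\frac{1250^2\log2}{72\cdot120^2}\,\varphi(S_n)^2\ge\varphi(S_n)^2.\qquad∎$$

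## 4 Application to inertial processes and sharpness of the results

We first describe all nonincreasing residual sequences that one problem can impose as a lower bound on either class.

**Proposition 2.** *Let $\mathcal H=\mathcal H_*$, fix $\{\rho_n\}$, and let $r_1\ge r_2\ge\dots\ge0$. The following are equivalent:*

(i) *$\sum_{n\ge0}h_n^2r_{n+1}^2<\infty$.*

(ii) *For some $T\in\mathcal N$ and $x_0$, every sequence with nonnegative memory starting at $x_0$ has $\|Ax_n\|\ge r_n$ for all $n\ge1$.*

(iii) *For some $T\in\mathcal N$ and $x_0$, every fully monotone method has $\|Ax_n\|\ge r_n$ for all $n\ge1$.*

*Proof.* Assume (i), and apply Theorem 4 with $\varphi=r_{n+1}$ on $(S_n,S_{n+1}]$. This gives (ii). It also gives (iii), since by Theorem 3(a) a fully monotone method has nonnegative memory on $T_*$. Conversely, the process (1.1) with $t_n=(1+\rho_n)/2$ belongs to both classes. So (ii) and (iii) each imply (i), by Proposition 1. ∎

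Now add inertia of any order to the process, in the manner of [2, 12]. Starting from $u_0=x_0$, let

$$x_n=u_n+\sum_{j=1}^n\alpha_{nj}(u_j-u_{j-1}),\qquad u_{n+1}=(1-t_n)x_n+t_nTy_n,\tag{4.1}$$

with $y_n$ given by (1.2).

**Proposition 3.** *Let $T=T_*$, and let $\varphi$ and $x_0$ be as in Theorem 4. For all $\alpha_{nj}\ge0$, $t_n\ge0$ and $\rho_n\in[0,1)$, the process (4.1) satisfies $\min(\|Ax_n\|,\|Au_n\|)\ge\varphi(S_n)$ for all $n\ge1$.*

*Proof.* Let $C_n$ be the convex cone generated by the vectors $Ty_k-y_k$, $k\le n$. We have $u_{n+1}-x_n=t_nh_n(Ty_n-y_n)\in C_n$. By induction $u_{n+1}-u_n\in C_n$, and then $x_{n+1}-x_n\in C_n$. Thus $\{x_n\}$ has nonnegative memory, and so does each sequence $x_0,\dots,x_{n-1},u_n,u_n,\dots$. Apply Theorem 4. ∎

For instance, there is one initial point from which every explicit scheme (4.1) with nonnegative parameters has residual at least $1/(\sqrt{n+2}\,\log(n+2))$ at every step $n\geq1$.

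On a linear problem, averaging the iterates afterwards can reduce the residual. A nonlinear modification of $T_*$ shows that no such post-processing improves the worst-case order.

**Proposition 4.** *On $\mathcal H=\mathcal H_*\oplus\mathbb R$, consider a method that is fully monotone or that always generates sequences with nonnegative memory. Let $N\geq 1$, and let $\hat x$ be any function of $(x_k,Tx_k,y_k,Ty_k)_{k<N}$. Then, for some $T\in\mathcal N$ and some initial point with $d>0$,*

$$\|\hat x-T\hat x\|\ge\frac d{2500\sqrt{S_N}}.$$

*Proof.* Put $r=1/(1250\sqrt{S_N})$. Theorem 4 with $\varphi=r\mathbf 1_{(0,S_N]}$ provides a unit vector $x_0$. Run the method on $T_0(x,s)=(T_*x,0)$ from $(x_0,0)$. The iterates have nonnegative memory, by hypothesis or by Theorem 3(a), and they stay in $\mathcal H_*$.

The point $y_k=x_k+(h_k-1)(T_0y_k-y_k)$ is itself an admissible successor of $x_k$ in (1.6). By Theorem 4 and (1.3), the points $x_k,y_k$ with $k<N$ therefore have residual at least $r$. At these points $T_0$ agrees with both mappings

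$$T_\pm(x,s)=\big(T_*x,\ \pm(r-\|x-T_*x\|)_+\big).$$

They are nonexpansive by (1.5). Their unique fixed points are $(0,\pm r)$, so $1\le d\le\sqrt2$. By (F2), both produce the same output $\hat x=(x,s)$. For one of the two signs,

$$\|\hat x-T_\pm\hat x\|^2\ge\|x-T_*x\|^2+(r-\|x-T_*x\|)_+^2\ge r^2/2\ge r^2d^2/4.\qquad∎$$

### 4.1 The role of the hypotheses

**Remark 3.** Theorem 3(a) fails if the term $\|Au-Au'\|^2$ in (1.5) is multiplied by any $\gamma\in[0,1)$. Consider the explicit method that takes $x_{n+1}=0$ if $\min_\kappa F_\kappa(0)\le\|Ax_n\|$, and $x_{n+1}=Tx_n$ otherwise. Here $F_\kappa$ is formed from $x_0,\dots,x_n$. The method is monotone by Lemma 1.

On an infinite-dimensional complex Hilbert space, let $T$ be multiplication by $z=\tau e^{i\pi/m}$, where $m\ge2$ and $\tau\in(0,1]$ solves $\tau^2+\gamma|1-z|^2=1$. This mapping satisfies the weakened inequality. From $|1-z|^2\le1-\tau^2+\pi^2/m^2$ we get $1-\tau^2=O(m^{-2})$. Hence $\tau^m\ge\gamma$ for large $m$.

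Let $\|x_0\|=1$. Unless the method has already reached $0$, we have $x_m=-\tau^mx_0$. The weights on $x_0,x_m$ with barycentre $0$ give

$$F_\kappa(0)^2=(1-\tau^2)\tau^m=\gamma|1-z|^2\tau^m\le\|Ax_m\|^2.$$

So the method reaches the fixed point within $m+1$ steps. The explicit process (1.1) never does, because $z$ is not real.

**Remark 4.** Outside the two classes, the equations (1.2) do allow a better order. The following is the argument of [9, 10] with variable steps. Put $v_n=Ay_n$, $w_n=(y_n+Ty_n)/2$, $b_n=h_n-\frac12$ and $\sigma_n=b_0+\dots+b_n$. Let

$$x_{n+1}=\beta_nx_0+(1-\beta_n)(w_n-b_{n+1}v_n),\qquad\beta_n=b_{n+1}/\sigma_{n+1}.\tag{4.2}$$

Set $L_n=\langle v_n,x_0-w_n\rangle-\sigma_n\|v_n\|^2$. Since $x_n=w_n+b_nv_n$, we have $L_0=0$. Nonexpansiveness and (4.2) give

$$0\le\langle v_{n+1}-v_n,w_{n+1}-w_n\rangle=\frac{\beta_n}{1-\beta_n}L_{n+1}-\beta_nL_n.$$

Thus $L_n\ge0$. As $\langle v_n,w_n-q\rangle\ge0$ for $q\in\operatorname{Fix}(T)$, we conclude that $\|Ay_n\|\le d/\sigma_n\le2d/\sum_{k\le n}h_k$.

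Table 1 compares these orders in infinite dimension for the choice $\lambda=1$, $t_n=1-(n+1)^{-\theta}$, $\theta>0$, proposed in [13, Remark 1]. In this case $h_n=(n+1)^\theta$.

| Setting | Worst-case residual for $d=1$ |
|---|---|
| Estimate of Theorem 1 | $O(n^{-(\theta+1)/2})$ |
| The process (1.1) | $\Theta(n^{-\theta-1/2})$ |
| Best monotone method | $\Theta(n^{-\theta-1/2})$ |
| Best process with nonnegative memory | $\Theta(n^{-\theta-1/2})$ |
| The method (4.2), at $y_n$ | $O(n^{-\theta-1})$ |

Table 1: Orders attainable with the same implicit equations.

## 5 Conclusion

For prescribed implicit equations in infinite dimension, the order $d/\sqrt{S_n}$ attained by the process (1.1) cannot be improved by a monotone method or by a process with nonnegative memory. A method of better order must allow its residual to increase on some problems, and must also take steps that are not of the form (1.6). Under the hypotheses of Theorem 3(a), full monotonicity determines the process up to the choice of its parameters.

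Theorem 3 concerns deterministic methods, and we have not treated randomized ones. We also leave open the case of the plane, and the exact minimax value for explicit monotone methods, which lies between $c_Nd$ and $2c_Nd$ in every dimension at least three.
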